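\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Seeing the Trees in an Infinite Forest:\\ The Stable Limits of BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian leaves, Bayesian Additive Regression Trees (BART) becomes a Gaussian process as the number of trees grows, and it stops learning where to split. We give each tree its own random leaf variance, describe every infinite-tree limit of the resulting priors, and determine which limits are rate-optimal. Consider a regular prior on trees of bounded depth, a fixed number $p$ of covariates, and a covariate density bounded above and below. A nonzero limit attains the minimax exponent $1/3$ over functions of bounded Hardy--Krause variation if and only if its Blumenthal--Getoor index is at most one. The Gaussian limit has index two, and its posterior lies at distance of order $n^{-1/4}\log(n)^{(p-1)/2}$ from every truth in the mixed Sobolev space $S_1$. With Cauchy leaves the distance is $n^{-1/3}\log(n)^{(p-1)/3}$, the exact minimax rate. This requires no tuning of the leaf prior, and it holds for every number of trees from order $n^{1/3}\log(n)^{2(p-1)/3}$ to infinity. Both orders are exact when the noise is sub-Gaussian and the likelihood overstates its scale by any fixed factor. For the ordinary posterior under Gaussian noise of unknown variance, our upper bounds lose a factor $\sqrt{\log n}$. When $p$ grows, leaves of tail index at most $2/3$ learn a bounded number of low-order interactions at rate $n^{-1/3}$, up to powers of $\log n$ and $\log p$, without a sparsity prior. The index $2/3$ is sharp when $p\ge n$.
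\end{abstract}

\textbf{\textit{Keywords}}\quad BART~\textbullet~stable process~\textbullet~posterior contraction

\section{Introduction}\label{sec-intro}

BART (Chipman et al., 2010) represents a regression function as a sum of $T$ small trees. Its leaves are Gaussian with variance proportional to $1/T$, which keeps the prior scale fixed as trees are added. McCartan and Huang (2026) recently proposed understanding the model through its limit as $T\to\infty$. For symmetric trees, they proved that the limit is a Gaussian process (GP) whose reproducing kernel Hilbert space is $S_1([0,1]^p)$, the Sobolev space with dominating mixed derivatives. They also showed that ridge regression on trees drawn from the prior attains the minimax rate $n^{-1/3}\log(n)^{(p-1)/3}$ for that space.

The ridge penalty in that result corresponds to a prior variance that shrinks with $n$ at a prescribed speed, so the result does not describe the posterior of any one infinite forest. In experiments, the GP limit is competitive with BART after tuning but worse without it (Petrillo, 2024). Linero (2017) suggested that finitely many trees are needed for BART to adapt to the data. This raises the question of whether an infinite forest can be optimal as a Bayesian model, and whether it can learn tree structure at all.

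We show that it can do both. The obstacle is the Gaussian leaf distribution, which gives the slowest member of a large family of limits.

\subsection{Contributions}

We let each tree draw its own leaf variance, and we work throughout with trees of bounded depth under a regular prior. Section~\ref{sec-limit} describes all infinite-tree limits of such models. Student-$t$ leaves with $\alpha<2$ degrees of freedom give an $\alpha$-stable random field, and the GP is the endpoint $\alpha=2$.

Section~\ref{sec-rate} finds the posterior contraction rate for $\alpha\in[1,2]$, with $p$ fixed and the covariate density bounded above and below. For every truth in $S_1$, the rate is
\begin{equation}\label{eq-rate}
\eps_n=n^{-1/(2+\alpha)}\log(n)^{\alpha(p-1)/(2+\alpha)},
\end{equation}
uniformly over all $T\le\infty$ above a constant multiple of $n\eps_n^2$. The upper and lower bounds match up to constants if the likelihood overstates the noise level. For the ordinary posterior they match up to $\sqrt{\log n}$. At $\alpha=1$, Eq.~\eqref{eq-rate} is the minimax rate, including its logarithmic factor. McCartan and Huang list posterior contraction and uncertainty quantification as open directions. This theorem and its corollary on credible balls address both.

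Section~\ref{sec-learn} shows that tree learning survives in the limit for every $\alpha<2$. The posterior satisfies an oracle inequality against finite sums of step functions. For $\alpha\le1$ it is within logarithmic factors of minimax over functions of bounded Hardy--Krause variation, which may have jumps. For $\alpha\le2/3$ and a bounded number of low-order interactions, irrelevant covariates cost only a power of $\log p$. Both thresholds are sharp. We then extend the first threshold to all nonzero limits: the exponent $1/3$ is attained exactly when the limit has index at most one.

\subsection{Related Work}

Three lines of research are close to ours. The first is contraction theory for BART with finitely many trees, either fixed in number or drawn from a prior (Linero and Yang, 2018; Ro\v{c}kov\'a and Saha, 2019; Ro\v{c}kov\'a and van der Pas, 2020; Jeong and Ro\v{c}kov\'a, 2023). These papers treat H\"older-type classes, where the exponent deteriorates with the number of interacting covariates. Choosing the ensemble size also remains a practical concern (SizeBART, 2026). Our guarantees place no upper limit on it.

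The second is estimation under mixed smoothness. Lin (2000) gives the minimax rate for $S_1$. Constrained least squares attains $n^{-1/3}$ up to logarithms under bounded Hardy--Krause variation (Fang et al., 2021), and on a closely related class of tree ensembles (Ki and Guntuboyina, 2026). Linear estimators, which include posterior means of fixed GP priors, are limited to $n^{-1/4}$ for bounded variation already in one dimension (Donoho and Johnstone, 1998).

The third concerns non-Gaussian limits. Using stable weights to retain individual features at infinite width is due to Neal (1996), for neural networks. Lee et al.\ (2023) classify the limits of networks with a random variance at each node, and Proposition~\ref{prp-limit} is the analogue for trees. Related priors include L\'evy kernel expansions (Wolpert et al., 2011) and heavy-tailed series priors, whose adaptivity was shown by Agapiou and Castillo (2024). Li and Linde (2004) bound small-ball probabilities for stable sheets. To our knowledge, the contraction rates and thresholds given here for infinite forests are new. We pass from prior estimates to posterior bounds by established arguments (Ghosal et al., 2000; Castillo, 2008; Bhattacharya et al., 2019).

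\section{Setup}\label{sec-setup}

We observe $n$ i.i.d.\ copies of $(X,Y)$, where $X\in[0,1]^p$ has law $P$ and $Y=g_0(X)+\epsilon$. We write $\norm{\cdot}$ for the $L^2(P)$ norm, and $\norm{\cdot}_n$ for the $L^2$ norm of the empirical design measure $P_n$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They depend on the quantities held fixed in each statement, and never on $n$ or $T$.

\subsection{Decision trees}

A decision tree of depth at most $D$ partitions $[0,1]^p$ into at most $2^D$ boxes, its \emph{leaves}. We hold $D$ fixed. For $U\subseteq\{1,\dots,p\}$ and $s\in[0,1]^U$, define the \emph{orthant}
\[
\psi_{U,s}(x)=\prod_{v\in U}\ind\{x_v\ge s_v\}.
\]
Given $1\le d\le p$, let $\nu$ be the law of a random orthant: $|U|$ is uniform on $\{0,\dots,d\}$, $U$ is uniform given its size, and $s$ is uniform.

We call a tree prior \emph{regular of order $d$} if each tree can be given a \emph{mark} $\phi$, possibly using extra randomness, with two properties. The mark is the indicator of a union of leaves. Its law is $\pi_0\nu+(1-\pi_0)\delta_0$ for a constant $\pi_0>0$.

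This covers the symmetric priors of McCartan and Huang with bounded depth, provided depth $d$ is reached with positive probability. It also covers the branching prior of Chipman et al., with continuous uniform cutpoints, truncated at depth $D\ge d$. In both cases, take the node reached by going right a uniform number of times between $0$ and $d$. Its law dominates a multiple of $\nu$, and thinning gives the mark. If split variables are uniform, $\pi_0$ does not depend on $p$.

When $d=p$, integrating the mixed derivatives from the origin writes each $h\in S_1([0,1]^p)$ as $h=\E_\nu[\gamma(\psi)\psi]$ with $\gamma\in L^2(\nu)$. We set $\norm{h}_\cH^2=\inf\E_\nu[\gamma^2]$ over such representations. This is the anchored Sobolev norm, which is equivalent to the usual norm on $S_1$, and $|h(x)|\le\norm{h}_\cH$.

\subsection{BART with random leaf variances}

Let $\psi_{jl}$ be the leaf indicators of $T$ i.i.d.\ trees. The prior $\Pi$ is the law of
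\[
g=\sum_{j=1}^T\sum_l\mu_{jl}\psi_{jl},\qquad \mu_{jl}\mid V_j\ \overset{\text{ind}}{\sim}\ \mathcal N(0,V_j).
\]
The variances $V_j\ge0$ are i.i.d., independent of the trees, with a law that may depend on $T$. The central quantity is
\[
\Phi_T(\theta)=T\,\E\big[1-e^{-\theta V_1}\big].
\]
It counts roughly one for each tree with variance above $1/\theta$, and a proportional fraction for each smaller tree.

Fix a scale $\sigma_\mu>0$. The \emph{$\alpha$-forest} takes
\[
V_j\sim\sigma_\mu^2T^{-2/\alpha}/\chi^2_\alpha\quad(0<\alpha<2),\qquad V_j=\sigma_\mu^2/T\quad(\alpha=2).
\]
The $2$-forest is standard BART. The $1$-forest is the average of $T$ trees with Cauchy leaves, so $g(x)$ is Cauchy with scale $\sigma_\mu$ for every $T$. For $\alpha<2$ the usual sampler needs one extra inverse-gamma update per tree. The density of $1/\chi^2_\alpha$ is asymptotic to a multiple of $v^{-1-\alpha/2}$. Hence, for every $\alpha\in(0,2]$,
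\begin{equation}\label{eq-phi}
\Phi_T(\theta)\asymp\min\{T,\theta^{\alpha/2}\},\qquad\lim_{T\to\infty}\Phi_T(\theta)=c_\alpha(\sigma_\mu^2\theta)^{\alpha/2}.
\end{equation}

\subsection{Data and posterior}

Let $\Pi_n$ be the posterior under the likelihood $Y\mid X\sim\mathcal N(g(X),\sigma^2)$. Tree structures, variances and leaf values are all updated. Every posterior result below holds under either of two noise conditions.
\begin{enumerate}
\item[(N1)] $\E[e^{t\epsilon}\mid X]\le e^{\sigma_0^2t^2/2}$ for all $t$, and $\sigma$ is any fixed number greater than $\sigma_0$.
\item[(N2)] $\epsilon\sim\mathcal N(0,\sigma_0^2)$ is independent of $X$. Either $\sigma=\sigma_0$, or $\sigma$ has an independent prior with a positive continuous density on $(0,\infty)$.
\end{enumerate}
For Gaussian noise, (N1) gives a tempered posterior and (N2) the ordinary one. We put $w_n=1$ under (N1) and $w_n=\sqrt{\log(np)}$ under (N2). We also use two conditions on the covariates.
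\begin{enumerate}
\item[(X1)] $p$ is fixed, the tree prior is regular of order $d=p$, and $X$ has a density between positive constants $\rho_-$ and $\rho_+$.
\item[(X2)] $p$ may grow with $n$, the tree prior is regular of a fixed order $d$, and every set of at most $d$ covariates has joint density at most $\rho_+$.
\end{enumerate}
Under (X2), constants do not depend on $p$. The posterior \emph{contracts at rate $r_n$} if for every $\delta>0$ there is a $C$ such that $\E\,\Pi_n(\norm{g-g_0}_n>Cr_n)\le\delta$ for all large $n$, uniformly over the stated $g_0$ and $T$.

\section{BART converges to an infinitely divisible field}\label{sec-limit}

Write $\Sigma_j=\sum_l\psi_{jl}\otimes\psi_{jl}$ for the covariance operator of tree $j$ at unit variance. It has trace one in $L^2$ of any probability measure. Its mean $\Sigma=\E[\Sigma_1]$ is the covariance operator of the usual GP limit, up to the factor $\sigma_\mu^2$.

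\begin{proposition}\label{prp-limit}
Suppose that $g(x)$ converges in distribution as $T\to\infty$, for some $x$. Then $\Phi_T$ converges pointwise to a function
\[
\Phi(\theta)=b\theta+\int_0^\infty(1-e^{-\theta v})\,\Lambda(dv),\qquad b\ge0,\quad\int\min\{1,v\}\,\Lambda(dv)<\infty.
\]
For every probability measure $Q$ on $[0,1]^p$, the prior converges weakly in $L^2(Q)$ to the law with characteristic functional $\xi\mapsto\exp\{-\E\,\Phi(\tfrac12\ip{\xi}{\Sigma_1\xi})\}$.
\end{proposition}

We call this limit an \emph{infinite forest} and denote it by $T=\infty$. It is the sum of a GP with covariance $b\Sigma$ and a Poisson collection of trees whose variances have intensity $\Lambda$. When $\Phi\not\equiv0$, its \emph{index} is
\[
\beta=\limsup_{\theta\to\infty}\frac{2\log\Phi(\theta)}{\log\theta}\in[0,2].
\]
This is the Blumenthal--Getoor index of $g(x)$, with the convention that a Gaussian component gives $\beta=2$. By Eq.~\eqref{eq-phi}, the infinite $\alpha$-forest is $\alpha$-stable and has index $\alpha$.

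\section{Cauchy leaves attain the minimax rate}\label{sec-rate}

Our first main result locates the posterior from both sides. Recall $\eps_n$ from Eq.~\eqref{eq-rate}.

\begin{theorem}\label{thm-rate}
Assume (X1), and let $\alpha\in[1,2]$, $R<\infty$ and $\delta>0$. There are constants $c,C,n_0>0$ such that the $\alpha$-forest satisfies
\[
\E\,\Pi_n\big(c\,\eps_n\le\norm{g-g_0}_n\le Cw_n\eps_n\big)\ge1-\delta
\]
whenever $n\ge n_0$, $\norm{g_0}_\cH\le R$ and $Cn\eps_n^2\le T\le\infty$. Under (N1), the upper bound also holds with $\norm{\min\{1,|g-g_0|\}}$ in place of $\norm{g-g_0}_n$.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $L=\log(n)^{p-1}$. Given the trees and their variances, the prior is Gaussian, so the problem reduces to estimating a random determinant and a random resolvent. We follow both as trees are added one at a time.

The $k$th largest tree has variance about $k^{-2/\alpha}$. Once $k$ directions have been fitted, a new orthant retains squared norm about $L^2/k$. The data can resolve it when $nk^{-2/\alpha}L^2/k\gtrsim1$, so the posterior behaves like a regression on $k=(nL^2)^{\alpha/(2+\alpha)}$ features. Its spread is $\sqrt{k/n}=\eps_n$, and its bias is at most of order $L/k$. The two balance at $\alpha=1$. The full proof is in Appendix~\ref{app-post}.
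\end{proof}

Under (N1), a posterior draw from the Cauchy forest, clipped to $[-R,R]$, therefore has $L^2(P)$ error of order $n^{-1/3}\log(n)^{(p-1)/3}$. This is the minimax rate (Lin, 2000). In contrast, the posterior of the GP limit does not contract faster than $n^{-1/4}$ at any $g_0\in S_1$.

The sketch also explains why no tuning is needed. In an infinite Cauchy forest, the trees ranked below the $k$th have total variance of order $1/k$, for every $k$ at once. At $k=n\eps_n^2$ this is the prior variance implied by the optimal ridge penalty of McCartan and Huang. One fixed prior thus contains a correctly tuned random-feature model for each sample size.

\begin{corollary}\label{cor-ball}
In Theorem~\ref{thm-rate} assume (N1). Let $\hat g$ and $\hat r$ be the center and radius of a smallest closed $\norm{\cdot}_n$-ball with posterior mass at least $0.95$. The constants can be chosen so that, with probability at least $1-\delta$,
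\[
c\,\eps_n\le\hat r\le C\eps_n\qquad\text{and}\qquad\norm{\hat g-g_0}_n\le C\hat r.
\]
\end{corollary}

After inflation by a constant, which depends on $R$ and $\delta$, the Cauchy credible ball is a confidence set of minimax radius that is valid uniformly over the Sobolev ball.

\section{Infinite forests can learn their trees}\label{sec-learn}

\subsection{An oracle inequality}

When $\alpha<2$, a single tree can carry a jump of constant size, however large $T$ is. The prior probability that some tree makes a prescribed split with such a jump is only polynomially small in $n$ and $p$. This leads to the next result.

\begin{theorem}\label{thm-oracle}
Consider the $\alpha$-forest with $\alpha\in(0,2)$. Put $\zeta_n=\eps_n$ under (X1) and $\zeta_n=n^{-(2-\alpha)/4}$ under (X2). Fix $A<\infty$, $\delta>0$ and a sequence $r_n\to0$. There are constants $c,C>0$ such that the following hold for all large $n$.
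\begin{enumerate}
\item[(a)] Let $h=\sum_{i=1}^ma_i\psi_{U_i,s_i}$ with $|U_i|\le d$ and $|a_i|\le A$. Suppose that
\[
\norm{g_0-h}+\sqrt{m\log(np)/n}+\zeta_n\le r_n.
\]
If $C(m+n\zeta_n^2)\le T\le\infty$, then $\E\,\Pi_n(\norm{g-g_0}_n>Cw_nr_n)\le\delta$.
\item[(b)] Let $g_0=0$. Under (X2), suppose also that $X$ is uniform and $p\ge n$. If $Cn\zeta_n^2\le T\le\infty$, then $\E\,\Pi_n(\norm{g}_n<c\,\zeta_n)\le\delta$.
\end{enumerate}
\end{theorem}

For fixed $R$ and $S$, let $\cV$ be the class of functions $\sum_U\int\psi_{U,s}\,\gamma_U(ds)$. Here the sum has at most $S$ terms, each $|U|\le d$, and the signed measures $\gamma_U$ have combined total variation at most $R$. The sets $U$ are unknown. Under (X1) we take $S=2^p$, so that $\cV$ is a Hardy--Krause ball. It then contains the ball $\norm{\cdot}_\cH\le R$, along with functions that jump.

\begin{corollary}\label{cor-adapt}
Let $n\le T\le\infty$.
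\begin{enumerate}
\item[(a)] Assume (X1) and $\alpha\le1$. The posterior contracts at rate $w_nn^{-1/3}\log(n)^{p/3}$ on $\cV$, and at rate $w_n(\log(n)/n)^{s/(2s+p)}$ on H\"older balls of each smoothness $s\in(0,1]$.
\item[(b)] Assume (X2), $\alpha\le2/3$ and $\log p\le\sqrt n$. The posterior contracts on $\cV$ at rate
\[
w_n\big(\log(n)^{d-1}\log(np)/n\big)^{1/3}.
\]
\end{enumerate}
\end{corollary}

Part (b) allows split variables to be drawn uniformly from all $p$ covariates. The heavy tails alone remove the polynomial cost of the irrelevant ones. By Theorem~\ref{thm-oracle}(b), part (b) fails for $\alpha\in(2/3,2)$, already at $g_0=0$ and $p=n$.

\subsection{Which limits are optimal}

The threshold at one is not special to stable laws.

\begin{theorem}\label{thm-index}
Assume (X1), and consider any infinite forest with $\Phi\not\equiv0$ and index $\beta$. Let $\eta>0$.
\begin{enumerate}
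\item[(a)] If $\beta\le1$, the posterior contracts at rate $n^{-1/3+\eta}$ on $\cV$.
\item[(b)] If $\beta>1$ and $g_0=0$, then $\liminf_n\E\,\Pi_n\big(\norm{g}_n<n^{-1/(2+\beta)-\eta}\big)=0$.
\end{enumerate}
Thus the posterior attains the minimax exponent $1/3$, on $\cV$ or on a ball of $S_1$, if and only if $\beta\le1$.
\end{theorem}

In particular, any Gaussian component in the limit rules out the minimax exponent, however small its fixed variance.

\section{Discussion}\label{sec-disc}

Our results separate two features of the GP limit that usually appear together: it has infinitely many trees, and it is Gaussian. Only the second limits the rate or prevents tree learning. With Cauchy leaves, the number of trees need only be large enough.

Several questions remain. We do not know whether the factor $w_n$ is needed for the ordinary posterior. Our constants under (X1) may grow quickly with $p$, and we have not treated trees of unbounded depth. Finally, the theorems concern the posterior itself. We have not studied how fast a sampler reaches it, or how heavy-tailed forests compare with standard BART at practical sample sizes.

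\section*{References}
{\small
Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. \emph{Ann. Statist.} 52.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2.

Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

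Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24.

Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

Lee, H., Ayed, F., Jung, P., Lee, J., Yang, H. and Caron, F. (2023). Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24.

Li, W. V. and Linde, W. (2004). Small deviations of stable processes via metric entropy. \emph{J. Theoret. Probab.} 17.

Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28.

Linero, A. (2017). A review of tree-based Bayesian methods. \emph{Commun. Stat. Appl. Methods} 24.

Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80.

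McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360.

Neal, R. (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.

Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{AISTATS}.

Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48.

SizeBART (2026). SizeBART for adaptive ensemble size in Bayesian additive regression trees. arXiv:2612.32372.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

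Wolpert, R., Clyde, M. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Ann. Statist.} 39.
\par}

\appendix

\section{Infinite-tree limit proofs}\label{app-limit}

We use the following inequalities without further comment:
\[
\tfrac12\min\{1,x\}\le\frac{x}{1+x}\le1-e^{-x}\le\min\{1,x\},\qquad
\Phi_T(\theta')\le(1+\theta'/\theta)\,\Phi_T(\theta).
\]
The last holds because $\Phi_T$ is concave and nondecreasing, with $\Phi_T(0)=0$.

\begin{proof}[Proof of Proposition~\ref{prp-limit}]
The characteristic function of $g(x)$ is $(1-\Phi_T(t^2/2)/T)^T$. Its limit is positive near zero, so $\Phi_T(\theta)$ is bounded in $T$ for small $\theta$, and hence for every $\theta$. It follows that $\Phi_T$ converges to a continuous $\Phi$ with $\Phi(0)=0$. Thus $\sum_jV_j$ converges to a law with Laplace transform $e^{-\Phi}$. By the limit theorem for triangular arrays (Kallenberg, 2002, Chapter 15), this law is infinitely divisible, $\Phi$ has the stated form, and
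\begin{equation}\label{eq-vague}
T\,\Pr(V_1\in\cdot\,)\to\Lambda\quad\text{vaguely on }(0,\infty).
\end{equation}

For $\xi\in L^2(Q)$, we have $\E e^{i\ip{\xi}{g}}=\{1-T^{-1}\E\,\Phi_T(\tfrac12\ip{\xi}{\Sigma_1\xi})\}^T$. Since $\ip{\xi}{\Sigma_1\xi}\le\ip{\xi}{\xi}$, dominated convergence gives the claimed limit. All finite-dimensional projections therefore converge.

For tightness, let $R_N$ project away from the first $N$ vectors of an orthonormal basis. Put $t_N=\tr(R_N\Sigma)$, which tends to zero. By Jensen's inequality and subadditivity,
\[
\E\min\{1,\norm{R_Ng}^2_{L^2(Q)}\}\le\sum_j\E\min\{1,V_j\tr(R_N\Sigma_j)\}\le2\Phi_T(t_N).
\]
The right side tends to zero as $T\to\infty$ and then $N\to\infty$.
\end{proof}

\textbf{Reduction to finite $T$.} Given the data, take $Q=(P+P_n)/2$. For each $\sigma$ the likelihood is a bounded, positive, continuous function on $L^2(Q)$. So for fixed $\sigma$ the posteriors converge weakly as $T\to\infty$. Every set whose posterior mass we bound from above is open. By the portmanteau theorem and Fatou's lemma, a bound valid for all large finite $T$ then holds at $T=\infty$.

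When $\sigma$ has a prior, apply this argument to that prior restricted to $[\sigma_-,\infty)$, where $0<\sigma_-<\sigma_0$. Our proofs use only a lower bound on the prior density just above $\sigma_0$, so they are uniform in $\sigma_-$. Now let $\sigma_-\to0$, using monotone convergence in the numerator and denominator of the posterior. We may therefore take $T$ finite from here on.

\section{Prior concentration proofs}\label{app-prior}

By rescaling $Y$, assume that $\sigma=1$ under (N1) and $\sigma_0=1$ under (N2). Put $L=\log(n)^{p-1}$ under (X1). Given the trees and variances, $g$ is Gaussian with covariance $\Gamma=\sum_jV_j\Sigma_j$. Hence, in either $L^2(P)$ or $L^2(P_n)$,
\begin{equation}\label{eq-gauss}
\E\big[e^{-t\norm{g-h}^2/2}\mid\Gamma\big]=\det(I+t\Gamma)^{-1/2}\exp\big\{-\tfrac t2\ip{h}{(I+t\Gamma)^{-1}h}\big\}.
\end{equation}
With operators acting on $L^2(P)$, define
\[
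\cK(g_0)=-\log\int e^{-n\norm{g-g_0}^2/2}\,\Pi(dg),\qquad
\kappa(\theta)=\Phi_T(\theta)+\log\det\Big(I+\frac{n\Phi_T(\theta)}{\theta}\Sigma\Big).
\]
The first term of $\kappa$ accounts for trees with variance above $1/\theta$. The second treats the remaining trees as a rescaled GP. Finally, Cauchy--Schwarz shows that the mark of tree $j$ satisfies
\begin{equation}\label{eq-mark}
2^{-D}\phi_j\otimes\phi_j\preceq\Sigma_j.
\end{equation}

\subsection{Geometry of the leaves}

We compare box indicators with the eigenfunctions of a product kernel, as McCartan and Huang do in their leverage bound. For $\omega\in\{\pi/2,3\pi/2,\dots\}^p$, put
\[
e(x)=\prod_v\sqrt2\sin(\omega_vx_v),\qquad\tilde e(s)=\prod_v\sqrt2\cos(\omega_vs_v),\qquad\varsigma=\prod_v\omega_v^{-2}.
\]
Enumerate these triples by decreasing $\varsigma$. Both $(e_i)$ and $(\tilde e_i)$ are orthonormal bases for Lebesgue measure. The number of positive integer $p$-tuples with product at most $t$ is of order $t\log(t)^{p-1}$, so $\varsigma_i\asymp i^{-2}\log(i+1)^{2(p-1)}$. Writing $\psi_s$ for the orthant with $U=\{1,\dots,p\}$, direct integration gives
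\begin{equation}\label{eq-svd}
\int\psi_s(x)\tilde e_i(s)\,ds=\sqrt{\varsigma_i}\,e_i(x).
\end{equation}
Let $W_j$ be the span of $e_1,\dots,e_j$, and let $\psi^{(j)}$ be the Lebesgue projection of $\psi$ onto $W_j$.

\begin{lemma}\label{lem-geom}
Under (X1), every box indicator $\psi$ satisfies, for $1\le j\le n$,
\[
\norm{\psi-\psi^{(j)}}^2\lesssim L^2/j,\qquad\norm{\psi^{(j)}}_\cH^2\lesssim j,\qquad\norm{\psi^{(j)}}_\infty\lesssim\log(n)^p.
\]
Moreover, $\log\det(I+t\Sigma)\lesssim L\sqrt t+tL^2/n$ for all $t>0$.
\end{lemma}

\begin{proof}
Integrating sines over intervals shows that $a_i=\int\psi e_i$ satisfies $a_i^2\le8^p\varsigma_i$. Up to constants, the three quantities are at most $\sum_{i>j}a_i^2$, $\sum_{i\le j}a_i^2/\varsigma_i$ and $\sum_{i\le j}|a_i|$, where the second uses Eq.~\eqref{eq-svd}. The decay of $\varsigma_i$ gives the three bounds.

Let $\lambda_i$ be the decreasing eigenvalues of $\Sigma$. For $j\le n$ we have $\sum_{i>j}\lambda_i\le\E\sum_l\dist(\psi_{1l},W_j)^2\lesssim L^2/j$. Hence $\lambda_i\lesssim L^2/i^2$ for $i\le n$. Use $\sum_i\log(1+a^2/i^2)\le\pi a$ for these eigenvalues, and $\log(1+x)\le x$ for the rest.
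\end{proof}

Call the design \emph{$(j,r)$-spread} if $\nu\{\psi:\dist_n(\psi,F)^2\ge r\}\ge c_0$ for every subspace $F\subseteq L^2(P_n)$ of dimension at most $j$. Here $c_0>0$ is a constant supplied by the next lemma.

\begin{lemma}\label{lem-spread}
In each of the following cases, the design is $(j,r)$-spread with probability tending to one.
\begin{enumerate}
\item[(a)] (X1) holds, $n^a\le j\le n^{2/3}$ for a fixed $a>0$, and $r=cL^2/j$.
\item[(b)] $X$ is uniform, $p\ge n$, $j=o(n)$, and $r=1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the matrix Chernoff inequality (Tropp, 2012). It says that an average of $n$ i.i.d.\ positive semidefinite $N\times N$ matrices, of norm at most $M$ and mean at least $\rho I$, is at least $(\rho/2)I$ except with probability $Ne^{-n\rho/(8M)}$. Taking $N=3j$ and $M=2^pN$, the empirical Gram matrix of $e_1,\dots,e_{3j}$ is at least $(\rho_-/2)I$ with probability tending to one.

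Put $u_s=\psi_s-\psi_s^{(j)}$. By Lemma~\ref{lem-geom}, the variance of $\norm{u_s}_n^2$ is at most $C\log(n)^{2p}L^2/(jn)=o(L^4/j^2)$, uniformly in $s$. So $\int\norm{u_s}_n^4\,ds\lesssim L^4/j^2$ with probability tending to one.

On these two events, fix $F$ and let $Z(s)=\dist_n(\psi_s,F+W_j)^2\le\norm{u_s}_n^2$. By Parseval's identity in $s$ and Eq.~\eqref{eq-svd},
\[
\int Z(s)\,ds=\sum_i\varsigma_i\dist_n(e_i,F+W_j)^2\ge\varsigma_{3j}\,j\rho_-/2\gtrsim L^2/j.
\]
For the middle inequality, note that $F+W_j$ has dimension at most $2j$. The first $3j$ squared distances therefore sum to at least the sum of the $j$ smallest eigenvalues of the Gram matrix. The Paley--Zygmund inequality now gives $Z\ge cL^2/j$ on a set of $s$ of measure at least $c$. Under $\nu$, the full set $U$ has probability $1/(p+1)$.

(b) Let $\xi=\ind\{x_v\ge s\}-(1-s)$ with $(v,s)$ uniform, and let $G=\E_{v,s}[\xi\otimes\xi]$ on $L^2(P_n)$. Then $\tr G\to1/6$ in probability. For an independent copy $\xi'$, we have $\E\norm{G}_{HS}^2=\E\ip{\xi}{\xi'}_n^2\le1/p+1/n$. Adding the constants to $F$ gives
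\[
\E_{v,s}\dist_n(\psi_{\{v\},s},F)^2\ge\tr G-\sqrt{j+1}\,\norm{G}_{HS}\ge1/8
\]
for all $F$, with probability tending to one. The squared distance is at most one, so it is at least $1/16$ with probability at least $1/16$. Under $\nu$, $|U|=1$ has probability $1/(d+1)$.
\end{proof}

\subsection{Small balls have little mass}

\begin{lemma}\label{lem-small}
If the design is $(j,r)$-spread and $\Phi_T(\theta)\ge j$, then for every $h$,
\[
\Pi\big(\norm{g-h}_n^2\le c\,jr/\theta\big)\le2e^{-cj}.
\]
\end{lemma}

\begin{proof}
Work in $L^2(P_n)$ and put $t=\theta/r$. Define
\[
A_m=I+t2^{-D}\sum_{i\le m}V_i\,\phi_i\otimes\phi_i,\qquad\Delta_m=\det A_m.
\]
If $\Delta_m\le2^j$, then at most $j$ eigenvalues of $A_m$ exceed $2$. If $F$ is the span of their eigenvectors, then $\ip{\psi}{A_m^{-1}\psi}_n\ge\dist_n(\psi,F)^2/2$. So, with conditional probability at least $\pi_0c_0$ and independently of $V_{m+1}$,
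\[
\Delta_{m+1}/\Delta_m=1+t2^{-D}V_{m+1}\ip{\phi_{m+1}}{A_m^{-1}\phi_{m+1}}_n\ge1+2^{-D-1}\theta V_{m+1}.
\]
The sequence $\Delta_m$ is nondecreasing, and $1-(1+x)^{-1/2}\ge\min\{1,x\}/4$. Therefore
\[
\E\big[\Delta_{m+1}^{-1/2}\ind\{\Delta_{m+1}\le2^j\}\big]\le\big(1-c\,\Phi_T(\theta)/T\big)\,\E\big[\Delta_m^{-1/2}\ind\{\Delta_m\le2^j\}\big].
\]
Iterating gives $\E\Delta_T^{-1/2}\le2^{-j/2}+e^{-c\Phi_T(\theta)}\le2e^{-c_1j}$ for some $c_1>0$. By Eqs.~\eqref{eq-gauss} and \eqref{eq-mark}, the same bound holds for $\E e^{-t\norm{g-h}_n^2/2}$. Markov's inequality then gives $\Pi(t\norm{g-h}_n^2\le c_1j)\le2e^{-c_1j/2}$.
\end{proof}

\subsection{Approximating a Sobolev function}

The next lemma bounds the bias without losing a logarithm. Rank-one updates are a familiar tool for ridge regression (Mourtada and Rosasco, 2022). Here we close the recursion by using the current bias bound to control the leverage of the next tree.

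\begin{lemma}\label{lem-bias}
Assume (X1). Let $1\le k\le n$ and $\theta=nL^2/k$, and suppose $\Phi_T(\theta)\gtrsim k$. Then, in $L^2(P)$,
\[
\E\ip{h}{(I+n\Gamma)^{-1}h}\lesssim\norm{h}_\cH^2\,L^2/k^2.
\]
\end{lemma}

\begin{proof}
Let $A_m=I+n2^{-D}\sum_{i\le m}V_i\,\phi_i\otimes\phi_i$, and define
\[
b_m(h)=\E\ip{h}{A_m^{-1}h},\qquad B_m=\sup_{\norm{h}_\cH\le1}b_m(h)\le1.
\]
By Eq.~\eqref{eq-mark}, it suffices to show $B_T\lesssim L^2/k^2$. Since $B_m$ is nonincreasing, we may assume $B_m>L^2/k^2$ for all $m\le T$.

Apply Lemma~\ref{lem-geom} with $j=\lceil L/\sqrt{B_m}\rceil\le n$. Every orthant satisfies
\begin{equation}\label{eq-lev}
b_m(\psi)\le2B_m\norm{\psi^{(j)}}_\cH^2+2\norm{\psi-\psi^{(j)}}^2\lesssim L\sqrt{B_m}.
\end{equation}
Fix a nonzero $h=\E_\nu[\gamma\psi]$ with $\E_\nu\gamma^2\le1$. Put $z=A_m^{-1}h$ and $q(\psi)=\ip{\psi}{A_m^{-1}\psi}$. By the Sherman--Morrison formula, a new tree with variance $V$ and mark $\psi$ lowers $\ip{h}{A_m^{-1}h}$ by
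\[
\frac{n2^{-D}V\ip{\psi}{z}^2}{1+n2^{-D}Vq(\psi)}\ge\frac{n2^{-D}}{\theta}\cdot\frac{\theta V}{1+\theta V}\cdot\frac{\ip{\psi}{z}^2}{1+nq(\psi)/\theta}.
\]
Let $M$ be the mean of the last factor over $A_m$ and $\psi\sim\nu$. Taking expectations and using $n/\theta=k/L^2$ gives
\[
b_m(h)-b_{m+1}(h)\gtrsim\frac{k^2}{TL^2}M.
\]
On the other hand, $b_m(h)=\E\,\E_\nu[\gamma\ip{\psi}{z}]$. By Cauchy--Schwarz, Eq.~\eqref{eq-lev} and $k\sqrt{B_m}>L$,
\[
b_m(h)^2\le M\,\E_\nu\big[\gamma^2(1+nb_m(\psi)/\theta)\big]\lesssim M\,k\sqrt{B_m}/L.
\]
Put $a=ck/(TL)$. We can take $a\le1$, because $k\lesssim\Phi_T(\theta)\le T$. The last two displays give
\[
\frac1{b_{m+1}(h)}-\frac1{b_m(h)}\ge\frac{b_m(h)-b_{m+1}(h)}{b_m(h)^2}\ge\frac a{\sqrt{B_m}}.
\]
Take the infimum over $h$, and write $x_m=B_m^{-1/2}\ge1$. Then $x_{m+1}^2\ge x_m^2+ax_m\ge(x_m+a/3)^2$. Hence $x_T\ge Ta/3\gtrsim k/L$.
\end{proof}

\subsection{Placing prescribed trees}

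Suppose $T\ge4\Phi_T(\theta)$. Then $\Pr(V_1>1/\theta)\le2\Phi_T(\theta)/T\le1/2$. For any set $J$ of trees, the event that $V_j\le1/\theta$ for all $j\in J$ therefore has probability at least $e^{-4\Phi_T(\theta)}$. Given this event, each such $V_j$ has mean at most $4\Phi_T(\theta)/(T\theta)$. By concavity of $\log\det$,
\begin{equation}\label{eq-trunc}
\E\Big[\log\det\Big(I+n\sum_{j\in J}V_j\Sigma_j\Big)\ \Big|\ \max_{j\in J}V_j\le1/\theta\Big]\le4\kappa(\theta).
\end{equation}

\begin{lemma}\label{lem-plant}
If $T\ge4\Phi_T(\theta)$, then $\cK(0)\lesssim\kappa(\theta)$. Suppose in addition that (X1) or (X2) holds, that $T\,\Pr(v_-\le V_1\le v_+)\gtrsim1$ for fixed $0<v_-<v_+$, and that $\theta>1/v_-$. Then, for $h$ as in Theorem~\ref{thm-oracle} with $m\le\min\{n,T\}$,
\[
\cK(g_0)\lesssim n\norm{g_0-h}^2+m\log(np)+\kappa(\theta).
\]
\end{lemma}

\begin{proof}
For $m=0$, restrict to the event that every $V_j\le1/\theta$. Then apply Eq.~\eqref{eq-gauss}, Jensen's inequality and Eq.~\eqref{eq-trunc}. This also proves the first claim.

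Now let $m\ge1$. Given indices $j_1<\dots<j_m$, consider the following event. Tree $j_i$ has variance in $[v_-,v_+]$ and mark $\psi_{U_i,s_i'}$ with $\norm{s_i'-s_i}_\infty\le n^{-3}$. All other variances are at most $1/\theta$. These events are disjoint for different index sets. Since $\binom Tm\ge(T/m)^m$, their union has probability at least
\[
\binom Tm\Big(\frac{c}{T(pn^3)^d}\Big)^me^{-4\Phi_T(\theta)}\ge\exp\{-Cm\log(np)-4\kappa(\theta)\}.
\]

Condition on one such event. The map $\Gamma\mapsto\log\det(I+n\Gamma)$ is subadditive. Each chosen tree contributes at most $2^D\log(1+nv_+)$ to it, and Eq.~\eqref{eq-trunc} handles the others. For the remaining term in Eq.~\eqref{eq-gauss}, use
\[
n\ip{g_0}{(I+n\Gamma)^{-1}g_0}=\min_\mu\Big\{n\Big\lVert g_0-\sum_{j,l}\mu_{jl}\psi_{jl}\Big\rVert^2+\sum_{j,l}\mu_{jl}^2/V_j\Big\}.
\]
Choose $\mu$ to represent $h'=\sum_ia_i\psi_{U_i,s_i'}$. The penalty is at most $2^DmA^2/v_-$. The marginal densities are bounded, so $\norm{h-h'}\lesssim mn^{-3/2}\le n^{-1/2}$. Jensen's inequality completes the proof.
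\end{proof}

\section{Posterior contraction proofs}\label{app-post}

\subsection{From the prior to the posterior}

We use Maurey's sampling argument (Pisier, 1981). In a Hilbert space, a sum $\sum_iu_i$ lies within $m^{-1/2}\sum_i\norm{u_i}$ of the span of $m$ of its terms. To see this, sample $m$ terms independently with probabilities proportional to their norms, and compute the variance of the resulting unbiased estimate.

Let $\ell$ be the log likelihood ratio against the model with mean $g_0$ and unit variance, and let $Z$ be the prior mean of $e^\ell$. When $\sigma=1$, writing $f=g-g_0$, we have $\ell=n\ip{\epsilon}{f}_n-n\norm{f}_n^2/2$. Under both noise conditions, the mean of $e^\ell$ given the design is at most one.

\begin{lemma}\label{lem-post}
Let $\delta\in(0,1)$, and let $K=o(n)$ satisfy $K\ge\max\{2\log n,\cK(g_0)/\delta,\kappa(\theta)/\delta\}$ for some $\theta$. The following hold for large $n$.
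\begin{enumerate}
\item[(a)] $\Pr(Z<e^{-3K})\le2\delta$. If a design-dependent set $B$ has $\Pi(B)\le2e^{-4K}$ with probability at least $1-\delta$, then $\E\,\Pi_n(B)\le4\delta$.
\item[(b)] $\E\,\Pi_n(\norm{g-g_0}_n^2>Cw_n^2K/n)\le8\delta$. Under (N1), the same holds with $\norm{\min\{1,|g-g_0|\}}$ in place of $\norm{g-g_0}_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $\cK_n\ge0$ like $\cK(g_0)$, but with the empirical norm. By the Gibbs variational formula, $\cK_n$ is the minimum over laws $G$ of $\frac n2\E_G\norm{f}_n^2+\mathrm{KL}(G\,\|\,\Pi)$. Substituting the minimizer for the population norm gives $\E\cK_n\le\cK(g_0)$. So $\cK_n\le K$ with probability at least $1-\delta$.

On that event, let $\bar f$ be the mean of $f$ under the empirical minimizer. Then $n\norm{\bar f}_n^2\le2K$. If $\sigma=1$, Jensen's inequality gives $\log Z\ge-K+n\ip{\epsilon}{\bar f}_n$. By the sub-Gaussian tail bound, this is at least $-2K$ except with probability $e^{-K/4}$.

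If $\sigma$ has a prior, restrict it to $[1,1+1/n]$, where the likelihood is at least $e^{-1}$ times its value at $\sigma=1$. This costs a factor $c/n\ge e^{-K}$, and the first claim follows. By Fubini's theorem, for any event $\mathcal E$,
\begin{equation}\label{eq-remain}
\E[\Pi_n(B)\ind_{\mathcal E}]\le2\delta+e^{3K}\,\E\int_Be^\ell\,\ind_{\mathcal E}\,d\Pi,
\end{equation}
where the integral includes $\sigma$ if it has a prior. This gives the second claim.

(b) \emph{Under (N1).} The mean of $e^\ell$ given the design is at most $\exp\{-(1-\sigma_0^2)n\norm{f}_n^2/2\}$. Averaging over the i.i.d.\ design, its overall mean is at most $\exp\{-cn\norm{\min\{1,|f|\}}^2\}$. Both claims follow from Eq.~\eqref{eq-remain}.

\emph{Under (N2), Step 1: few trees are large.} Put $t=n\Phi_T(\theta)/\theta$, and let $W$ be spanned by the eigenfunctions of $\Sigma$ with eigenvalue at least $1/t$. Since $\min\{1,x\}\le2\log(1+x)$, we have $\dim W\le2\kappa(\theta)$, and the remaining eigenvalues sum to at most $2\kappa(\theta)/t$.

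Let $\psi^\perp$ be the residual of $\psi$ after projection onto $W$ in $L^2(P_n)$. Define
\[
\tau_j=\sum_l\norm{\psi_{jl}^\perp}_n^2,\qquad N=\sum_j\min\{1,nV_j\tau_j\}.
\]
Averaging over the tree and the design gives $\E\tau_j\le2\kappa(\theta)/t$. Hence $\E N\le2\Phi_T(n\E\tau_1)\le6\kappa(\theta)$. With probability at least $1-\delta$ over the design, the prior mean of $N$ is therefore at most $6K$. For such a design, $N$ is a sum of independent variables in $[0,1]$, so the prior mean of $e^N$ is at most $e^{11K}$. With $K'=15K$, we get $\Pi(N>K')\le e^{-4K}$.

\emph{Step 2: a prior draw is close to the span of few leaves.} Fix trees and variances with $N\le K'$. At most $K'$ trees have $nV_j\tau_j>1$. Modulo $W$, the sum of the other trees is $Mz$. Here $z$ is standard Gaussian, and $M$ has columns $\sqrt{V_j}\,\psi_{jl}^\perp$, whose squared norms sum to at most $K'/n$.

Write $z=z_1+z_2$, where $z_1$ is the projection onto the right singular vectors of $M$ with squared singular value above $1/n$. Then $|z_1|^2+n\norm{Mz_2}_n^2$ is a weighted sum of independent $\chi^2_1$ variables, with weights in $[0,1]$ that total at most $K'$. Its moment generating function at $1/4$ is at most $e^{K'/2}$. So it is at most $6K'$ except with probability $e^{-K'}$.

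In that case, by Cauchy--Schwarz, the norms of the terms in $Mz_1$ sum to at most $K'\sqrt{6/n}$. By Maurey's argument, $Mz_1$ is within $\sqrt{6K'/n}$ of the span of $\lceil K'\rceil$ columns.

Let $\mathcal F$ be the family of subspaces of $L^2(P_n)$ spanned by $W$, $g_0$ and at most $(2^D+1)\lceil K'\rceil$ leaves. We have shown that, outside a set of prior mass $2e^{-4K}$,
\begin{equation}\label{eq-sieve}
n\dist_n(f,F)^2\le24K'\quad\text{for some }F\in\mathcal F.
\end{equation}
By (a), the exceptional set has expected posterior mass at most $4\delta$.

\emph{Step 3: testing.} At most $(2p(n+1))^D$ leaves are distinct on the sample. So $\log|\mathcal F|\lesssim K\log(np)$, and each member of $\mathcal F$ has dimension $\lesssim K$. Let $u=CK\log(np)\ge24K'$, and let $\mathcal E$ be the event that
\[
\norm{Y-g_0}_n^2\le2\qquad\text{and}\qquad n\norm{\mathrm{proj}_F(Y-g_0)}_n^2\le u\ \text{ for all }F\in\mathcal F.
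\]
For large $C$, chi-squared tail bounds and a union bound give $\Pr(\mathcal E)\to1$.

Given the design, the mean of $e^\ell\ind_{\mathcal E}$ is the probability of $\mathcal E$ under the parameters $(g,\sigma)$. If $\sigma>2$, this is at most $\Pr(\chi_n^2\le n/2)\le e^{-cn}$, since a shift can only lower the Gaussian measure of a centered ball. Suppose instead that $\sigma\le2$, that Eq.~\eqref{eq-sieve} holds, and that $n\norm{f}_n^2>9u$. Then $\sqrt n\,\norm{\mathrm{proj}_Ff}_n\ge2\sqrt u$. The event $\mathcal E$ forces the noise coordinate in this direction below $-\sqrt u$, which has probability at most $e^{-u/8}$. Both bounds are at most $e^{-4K}$ for large $n$, and Eq.~\eqref{eq-remain} finishes the proof.
\end{proof}

Since $\delta$ is arbitrary, we ignore fixed multiples of it below.

\subsection{Proof of Theorem~\ref{thm-rate} and Corollary~\ref{cor-ball}}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
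Put $k=n\eps_n^2=(nL^2)^{\alpha/(2+\alpha)}$ and $\theta=nL^2/k=k^{2/\alpha}$. By Eq.~\eqref{eq-phi}, $\Phi_T(\theta)\lesssim k$, so $n\Phi_T(\theta)/\theta\lesssim k^2/L^2$. Lemma~\ref{lem-geom} gives
\begin{equation}\label{eq-kappa}
\kappa(\theta)\lesssim k,
\end{equation}
and this holds for every $\alpha\in(0,2]$.

\emph{Upper bound.} Let $T\ge Ck$, and condition on the event that every $V_j\le1/\theta$. It has probability at least $e^{-Ck}$. The conditioned variances are i.i.d., and they satisfy the hypothesis of Lemma~\ref{lem-bias}. For $\alpha<2$, this is because $\Pr(1/2\le\theta V_1\le1)\asymp k/T$. For $\alpha=2$, it is because $\theta V_1=\sigma_\mu^2k/T\le1$. Combining Eq.~\eqref{eq-gauss}, Jensen's inequality, Eq.~\eqref{eq-trunc} and Lemma~\ref{lem-bias},
\[
\cK(g_0)\lesssim k+nR^2L^2/k^2\lesssim k.
\]
The last step uses $\alpha\ge1$, which gives $k^3\ge nL^2$. Now apply Lemma~\ref{lem-post}(b) with $K$ a large multiple of $k$.

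\emph{Lower bound.} Let $j=\lceil C_1K\rceil$. By Eq.~\eqref{eq-phi}, there is a constant $C_2$ such that $\Phi_T(C_2\theta)\ge j$ whenever $T/k$ is large enough. By Lemmas~\ref{lem-spread}(a) and \ref{lem-small}, with probability tending to one,
\begin{equation}\label{eq-anti}
\sup_h\Pi\big(\norm{g-h}_n^2\le cL^2/(C_2\theta)\big)\le2e^{-cj},
\end{equation}
where $c$ does not depend on $C_1$. Take $C_1\ge4/c$. Since $L^2/\theta=\eps_n^2$, Lemma~\ref{lem-post}(a) gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-ball}]
Let $B_0$ be the ball of radius $C\eps_n$ about $g_0$ from Theorem~\ref{thm-rate}. With probability at least $1-20\delta$, it has posterior mass at least $0.95$. Then $\hat r\le C\eps_n$, and the two balls meet, so $\norm{\hat g-g_0}_n\le2C\eps_n$. It remains to bound $\hat r$ from below.

For $g,g'\in B_0$, the mean of $e^{\ell(g)+\ell(g')}$ given the design is at most $e^{n\ip{g-g_0}{g'-g_0}_n}\le e^{C^2k}$. Use Eq.~\eqref{eq-anti} and argue as in Eq.~\eqref{eq-remain}. For a small enough $c'$, two independent posterior draws are at distance less than $3c'\eps_n$ with overall probability at most $5\delta+2e^{6K+C^2k-cj}$. For large $C_1$ this is at most $6\delta$. If $\hat r<c'\eps_n$, the same event has posterior probability at least $0.95^2$. Hence $\Pr(\hat r<c'\eps_n)\le7\delta$.
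\end{proof}

\subsection{Proof of Theorem~\ref{thm-oracle} and Corollary~\ref{cor-adapt}}

\begin{proof}[Proof of Theorem~\ref{thm-oracle}]
Under (X1), take $\theta$ as in Eq.~\eqref{eq-kappa}. Under (X2), take $\theta=n$. In the latter case $\tr\Sigma=1$ gives $\kappa(n)\le2\Phi_T(n)\lesssim n^{\alpha/2}$. So in both cases $\kappa(\theta)\lesssim n\zeta_n^2$.

(a) Since $\alpha<2$, we have $T\,\Pr(1\le V_1\le2)\gtrsim1$. Lemma~\ref{lem-plant} gives $\cK(g_0)\lesssim nr_n^2$. Apply Lemma~\ref{lem-post}(b) with $K\asymp nr_n^2$.

(b) By Lemma~\ref{lem-plant} we may take $K\asymp n\zeta_n^2$. Under (X1), the lower-bound argument for Theorem~\ref{thm-rate} applies unchanged. Under (X2), take $j=\lceil C_1K\rceil=o(n)$, and choose $C_2$ with $\Phi_T(C_2n)\ge j$. By Lemmas~\ref{lem-spread}(b) and \ref{lem-small}, with probability tending to one, a ball of squared radius $cj/(C_2n)\asymp\zeta_n^2$ has prior mass at most $2e^{-4K}$. Apply Lemma~\ref{lem-post}(a).
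\end{proof}

\begin{lemma}\label{lem-hk}
Assume (X1) or (X2). For each $g_0\in\cV$ and $m\ge1$, there is a combination $h$ of at most $Cm$ orthants of order at most $d$, with coefficients bounded by $C$, such that $\norm{g_0-h}\lesssim\log(2m)^{d-1}/m$.
\end{lemma}

\begin{proof}
Since $S$ is fixed and the densities are bounded, it suffices to treat one term $f=\int\psi_{U,s}\,\gamma(ds)$ in the Lebesgue norm on $[0,1]^U$. Choose $J\ge1$ with $2^JJ^{d-1}\asymp m$. Let $H$ be the projection onto the tensor Haar functions whose levels sum to at most $J$. Its rank is $O(m)$.

At each vector of levels with sum $j$, an orthant has at most one nonzero Haar coefficient, and its square is $O(2^{-j})$. So $(I-H)\psi_{U,s}$ has squared norm $O(2^{-J}J^{d-1})=O(J^{2(d-1)}/m)$.

Sample $m$ points from the normalized measure $|\gamma|$, and let $\tilde f$ be the resulting unbiased estimate of $f$ by $m$ signed orthants. Put $h=\tilde f+H(f-\tilde f)$. Then $f-h=(I-H)(f-\tilde f)$ has expected squared norm $O(R^2J^{2(d-1)}/m^2)$, so some sample achieves this bound. Finally, $|f-\tilde f|\le2R$, so each Haar term of $H(f-\tilde f)$ has height at most $2R$. It equals, almost everywhere, a combination of at most $3^d$ orthants with bounded coefficients.
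\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-adapt}]
For $\cV$, apply Theorem~\ref{thm-oracle}(a) and Lemma~\ref{lem-hk} with $m\asymp(n\log(n)^{2(d-1)}/\log(np))^{1/3}$. For a H\"older function, use a regular histogram with $m\asymp(n/\log n)^{p/(2s+p)}$ cells. Its error is $O(m^{-s/p})$, and each cell is a signed sum of at most $2^p$ orthants. In each case $\zeta_n$ is at most of the order of the other terms, and $m+n\zeta_n^2=o(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-index}}

\begin{proof}
Let $\bar\beta=\max\{1,\beta\}$, $a=\bar\beta/(2+\bar\beta)\le1/2$, and $\theta=n^{1-a}$. By the definition of the index, $\Phi(\theta)\le n^{a+o(1)}$, and so $n\Phi(\theta)/\theta\le n^{2a+o(1)}$. For each $n$, consider $T$ large enough that $\Phi_T(\theta)\le2\Phi(\theta)\le T/4$ and $T\ge n$. Lemma~\ref{lem-geom} then gives $\kappa(\theta)\le n^{a+o(1)}$.

(a) Here $a=1/3$. Since $\beta<2$ and $\Phi\not\equiv0$, we have $\Lambda\ne0$. By Eq.~\eqref{eq-vague}, there are $0<v_-<v_+$ with $T\,\Pr(v_-\le V_1\le v_+)\gtrsim1$ for large $T$. Lemmas~\ref{lem-plant} and \ref{lem-hk}, with $m\asymp n^{1/3}$, give $\cK(g_0)\le n^{1/3+o(1)}$ uniformly on $\cV$. Apply Lemma~\ref{lem-post}(b).

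(b) We may assume $\eta<1/3$. By Lemma~\ref{lem-plant}, $K=n^{a+\eta/4}$ is admissible in Lemma~\ref{lem-post}. Choose $\theta_i\to\infty$ with $\Phi(\theta_i)=\theta_i^{\beta/2+o(1)}$, and take $n=n_i=\lceil\theta_i^{1/(1-a+\eta)}\rceil$. Then $\Phi(\theta_i)=n^{a+\beta\eta/2+o(1)}$. With $j=\lceil n^{a+\eta/3}\rceil\le n^{2/3}$, we therefore have $\Phi_T(\theta_i)\ge j$ for large $i$ and then all large $T$.

By Lemmas~\ref{lem-spread}(a) and \ref{lem-small}, with probability tending to one, the ball of radius $cL/\sqrt{\theta_i}$ about zero has prior mass at most $2e^{-cj}\le2e^{-4K}$. This radius is at least $cn^{-1/(2+\beta)-\eta/2}$. Lemma~\ref{lem-post}(a) gives the claim along the sequence $n_i$.
\end{proof}

\end{document}
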